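# Asymptotic Normality of Box–Cox Estimators of Extreme Value Copulas for Every Ergodic Brown–Resnick Field with Known Margins

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A bivariate extreme value copula is described by one convex function. If $(X,Y)$ has unit exponential margins and an extreme value survival copula, then

$$\Pr(X>z_1,\ Y>z_2)=e^{-\ell(z)},\qquad \ell(z)=(z_1+z_2)\,A\!\left(\frac{z_2}{z_1+z_2}\right), \tag{1}$$

where $A$ is the Pickands dependence function. Nonparametric estimators of $A$ were introduced by Pickands [19], Deheuvels [6] and Capéraà, Fougères and Genest (CFG) [4], and were treated together by Segers [20]. Suzukawa [21] embedded them in one class, indexed by a Box–Cox exponent and two weights. He proved asymptotic normality and compared the members of the class. All of this concerns independent pairs.

In time series and spatial applications the pairs are often $(X_i,X_{i+k})$, taken from a single realization of a max-stable field. A standard model is the Brown–Resnick field of Brown and Resnick [3] and Kabluchko, Schlather and de Haan [12]. It is determined by a variogram $\gamma$ on $\mathbb Z^d$, and its tail dependence coefficient at lag $h$ is

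$$\chi(h)=2\left\{1-\Phi\left(\sqrt{\gamma(h)}/2\right)\right\}, \tag{2}$$

where $\Phi$ is the standard normal distribution function.

The central limit theorems that we know of in this setting require short memory. Dombry and Eyi-Minko [7] proved asymptotic normality of estimators of $2A(1/2)$ when $\chi$ decays at a sufficiently fast polynomial rate. Koch, Dombry and Robert [13] obtained a theorem for functions of max-stable fields on $\mathbb R^d$, which covers power variograms. For monotone statistics, the theorem of Newman [16] on associated fields applies when covariances are summable. Association alone does not suffice beyond that point, as Herrndorf [10] showed. Oesting and Rapp [17] proved asymptotic normality of a threshold estimator under $\sum_h\chi(h)<\infty$, and showed that the order of the variance changes when this series diverges.

In this paper we remove every condition on the rate of decay for Brown–Resnick fields on $\mathbb Z^d$ with known margins. **An unweighted Box–Cox estimator is asymptotically normal if and only if it is consistent, and this happens if and only if $\gamma$ is unbounded.** Unboundedness is exactly the condition for ergodicity. The variogram may grow arbitrarily slowly or irregularly, and the field need not be mixing. Weighted estimators also have only normal limits at the same rate, although these may be degenerate.

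The normalization is not always the standard deviation. Under long memory, part of the variance is due to events whose probability tends to zero, and that part is absent from the limit law. We prove that, for the unweighted estimators and every unbounded variogram, **at most one half of the variance is lost**. Exactly one half is lost when $\gamma(h)=8\beta\log\|h\|+c_0+o(1)$ with $0<\beta<d$.

A normal limit with variance $1/2$ is known for sums of independent exponentials at one critical parameter value; see Bovier, Kurkova and Löwe [2] and Ben Arous, Bogachev and Molchanov [1]. Here it occurs on a whole interval of parameters, and it is the extreme case over all variograms. Our final normal approximation follows ideas of Chen [5] and Peccati *et al.* [18]. The main new step is Proposition 4. Its proof applies the inequalities of Gross [9] and Nelson [15] near the Box–Cox exponent $-1/2$, at which the transformed observations cease to have a variance.

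Section 2 defines the model and the estimators. The general theorems are stated in Section 3. In Section 4 we find the limit explicitly for logarithmic variograms and compare the estimators. Section 5 lists remaining questions. Proofs are given in the Appendix.

## 2. A class of estimators for a Brown–Resnick field

Let $(W_i)_{i\in\mathbb Z^d}$ be a centered Gaussian field with $\mathrm{Var}(W_i-W_j)=\gamma(i-j)$, and put $V_i=\exp\{W_i-\mathrm{Var}(W_i)/2\}$. Let $\mu$ be the image of $e^{-u}du\otimes\Pr$, $u\in\mathbb R$, under the map $(u,V)\mapsto y=(u+\log V_i)_i$. Let $\eta$ be a Poisson process with intensity $\mu$. We call its points *storms*. The Brown–Resnick field with unit exponential margins is

$$X_i=\min_{y\in\eta}e^{-y_i}.$$

Adding a constant $c$ to all coordinates of a storm gives

$$\int f(y+c)\,\mu(dy)=e^c\int f\,d\mu. \tag{3}$$

A Gaussian change of measure gives the following standard property; cf. [12].

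**(P)** Fix $j$. Under $\mu$, the coordinate $y_j$ and the increments $(y_r-y_j)_r$ have a product distribution. The first factor is $e^{-s}ds$. The second is the law of $(W_r-W_j-\gamma(r-j)/2)_r$, which is also the law of $(\log(V_r/V_j))_r$ under the probability measure $V_j\cdot\Pr$.

In particular, $\mu$ is stationary and depends only on $\gamma$, and $\mu(y_i\ge0,\ y_j\ge0)=\chi(i-j)$.

Fix a lag $k\ne0$, and let $A$ and $\ell$ be the functions in (1) for $(X_0,X_k)$. We observe the field on $\Lambda_n=\{1,\dots,n\}^d$ and put $I_n=\{i:i,\,i+k\in\Lambda_n\}$. For $t\in[0,1]$ let

$$\xi_i(t)=\min\left(\frac{X_i}{1-t},\frac{X_{i+k}}{t}\right).$$

Let $\varphi_\lambda(x)=(x^\lambda-1)/\lambda$ and $c_\lambda=\{1-1/\Gamma(1+\lambda)\}/\lambda$, both extended continuously to $\lambda=0$. For $\lambda>-1/2$ and real weights $a,b$, define

$$U_n=\frac{1}{|I_n|\,\Gamma(1+\lambda)}\sum_{i\in I_n}\left[\varphi_\lambda\{\xi_i(t)\}-a\varphi_\lambda(X_i)-b\varphi_\lambda(X_{i+k})\right]-c_\lambda(1-a-b). \tag{4}$$

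Then $EU_n=\varphi_\lambda\{1/A(t)\}$. The estimator $\hat A_\lambda(t;a,b)$ is the solution of $\varphi_\lambda(1/\hat A)=U_n$. We set it equal to one if there is no solution, which never happens when $a=b=0$.

For $\lambda\ge0$ this is the class of [21]. The Pickands estimator is $\hat A_1(t;0,0)$, and the CFG estimator is $\hat A_0(t;a,1-a)$. The variance given by the delta method is

$$\tau_n^2=\{A(t)\}^{2(1+\lambda)}\,\mathrm{Var}(U_n).$$

It is convenient to study a larger class of sums. Write $|z|=\max(z_1,z_2)$. We call a signed Radon measure $\varpi$ on $[0,\infty)^2\setminus\{0\}$ *admissible* if

$$\|\varpi\|=\int|z|^{1/2}e^{-|z|/2}\,|\varpi|(dz)<\infty.$$

For such a measure, put

$$S_n(\varpi)=\sum_{i\in I_n}\int\left[1\{X_i>z_1,\ X_{i+k}>z_2\}-e^{-\ell(z)}\right]\varpi(dz). \tag{5}$$

Point masses give the empirical survival function. Let $\varpi_{\lambda,t}$ be the image of $x^{\lambda-1}dx$ on $(0,\infty)$ under $x\mapsto x(1-t,t)$. It is admissible exactly when $\lambda>-1/2$, and

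$$U_n-EU_n=\frac{S_n(\varpi_{\lambda,t}-a\varpi_{\lambda,0}-b\varpi_{\lambda,1})}{|I_n|\,\Gamma(1+\lambda)}. \tag{6}$$

## 3. Asymptotic Properties

The indicator in (5) equals one if and only if $\eta$ has no point in

$$E_i(z)=\{y:\max(z_1e^{y_i},z_2e^{y_{i+k}})\ge1\}.$$

Adding a storm $y$ therefore decreases $S_n$, on average, by

$$G_n(y)=\sum_{i\in I_n}\int e^{-\ell(z)}\,1_{E_i(z)}(y)\,\varpi(dz).$$

We measure the size of a storm in two ways:

$$M_n(y)=\sum_{i\in\Lambda_n}1\{y_i\ge0\},\qquad H_n(y)=\sum_{i\in\Lambda_n}e^{y_i/2}.$$

The second is the sum of the powers of order $-1/2$ of the values $e^{-y_i}$. Let $\rho(h)=E\sqrt{V_0V_h}=e^{-\gamma(h)/8}$, and define $\sigma_n$, $P_n$ and $K_n$ by

$$\sigma_n^2=\int M_n^2\,d\mu=\sum_{i,j\in\Lambda_n}\chi(i-j),\qquad P_n=\sum_{i,j\in\Lambda_n}\rho(i-j)=n^{2d}e^{-K_n/8}. \tag{7}$$

In estimates, $c$ and $C$ denote positive constants that do not depend on $n$.

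**Lemma 1.** *For every variogram and every admissible $\varpi$,*

$$\int G_n^2\,d\mu\le \mathrm{Var}(S_n)\le4\|\varpi\|^2\sigma_n^2 .$$

*If $\varpi$ is nonnegative and nonzero, then $\int G_n^2d\mu\ge c\sigma_n^2$ for large $n$. For every $i\in\Lambda_n$,*

$$\sum_{j\in\Lambda_n}\rho(i-j)\le\frac{3^dP_n}{n^d},\qquad \sum_{j\in\Lambda_n}\chi(i-j)\le\frac{3^d\sigma_n^2}{n^d}. \tag{8}$$

*If $\gamma$ is unbounded, then $K_n\to\infty$ and, for large $n$,*

$$cP_n/\sqrt{K_n}\le\sigma_n^2\le P_n=o(n^{2d}). \tag{9}$$

A stationary max-stable field is ergodic if and only if the Cesàro means of $\chi$ tend to zero; see Kabluchko and Schlather [11] and Wang, Roy and Stoev [22]. By (2) and (9), our field is ergodic if and only if $\gamma$ is unbounded.

From the definition of $\mu$,

$$\mu(H_n^2>x)=P_n/x,\qquad x>0. \tag{10}$$

Hence the set $\mathcal B_n=\{y:H_n(y)^2>K_nP_n\}$ has measure $1/K_n$. For unbounded $\gamma$, it contains no storm with probability tending to one. We remove its contribution from the variance and define

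$$s_n^2(\varpi)=\mathrm{Var}(S_n)-\int_{\mathcal B_n}G_n^2\,d\mu. \tag{11}$$

**Theorem 2.** *Let $\gamma$ be any unbounded variogram on $\mathbb Z^d$. For every admissible $\varpi$ and every real $\theta$,*

$$E\exp\left(\frac{\mathrm i\theta S_n}{\sigma_n}\right)-\exp\left(-\frac{\theta^2s_n^2}{2\sigma_n^2}\right)\to0. \tag{12}$$

*If $\varpi$ is also nonnegative and nonzero, then $S_n/s_n\xrightarrow{L}N(0,1)$ and*

$$\frac12\le\liminf_{n\to\infty}\frac{s_n^2}{\mathrm{Var}(S_n)}\le\limsup_{n\to\infty}\frac{s_n^2}{\mathrm{Var}(S_n)}\le1. \tag{13}$$

For the estimators this gives the following characterization.

**Theorem 3.** *Let $\gamma$ be any variogram on $\mathbb Z^d$, and fix $\lambda>-1/2$ and $t\in[0,1]$. The following are equivalent.*

(i) *$\gamma$ is unbounded.*

(ii) *$\hat A_\lambda(t;0,0)\to A(t)$ in probability.*

(iii) *$\{\hat A_\lambda(t;0,0)-A(t)\}/\varepsilon_n\xrightarrow{L}N(0,1)$ for some positive numbers $\varepsilon_n\to0$.*

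*Under these conditions, $\tau_n\asymp\sigma_n/n^d$ for the unweighted estimator, and there are numbers $\kappa_n\in[1/2,1]$ such that*

$$\frac{\hat A_\lambda(t;0,0)-A(t)}{\sqrt{\kappa_n}\,\tau_n}\xrightarrow{L}N(0,1). \tag{14}$$

*Moreover, for finitely many choices of $(\lambda,t,a,b)$, the variables $n^d\sigma_n^{-1}\{\hat A_\lambda(t;a,b)-A(t)\}$ are jointly tight. All their joint limit laws are centered normal, possibly degenerate.*

If $\chi$ is summable, then $\int_{\mathcal B}M_n^2d\mu\le\sum_{i,j}\min\{\chi(i-j),\mu(\mathcal B)\}=o(n^d)$ whenever $\mu(\mathcal B)\to0$. In that case one can take $\kappa_n=1$. The other endpoint is attained in Section 4.

Both theorems rest on a description of the storms that carry the variance. Put

$$\Theta_n(y)=K_n^{-1/2}\log\{H_n(y)^2/P_n\},\qquad \zeta_i=(y_{i+k}-y_i,\ y_{i-k}-y_i).$$

By *local sums* we mean functions

$$L_n(y)=\sum_{i\in\Lambda_n}g_{n,i}(y_i,\zeta_i),$$

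where the $g_{n,i}$ are nonnegative, uniformly bounded and uniformly Lipschitz, and vanish when their first argument is below a fixed constant. By (3), $\int L_n^2d\mu\le C\sigma_n^2$.

**Proposition 4.** *Let $\gamma$ be unbounded, let $L_n$ be local sums, and let $\pi_n$ be the image of $\sigma_n^{-2}L_n^2\,d\mu$ under $\Theta_n$. Every vague limit point $\pi$ of $(\pi_n)$ on $(-\infty,\infty]$ satisfies*

$$\pi(\{0\})=\pi(\{\infty\})=0,\qquad \pi((0,\infty))\le\pi((-\infty,0)).$$

Storms with $\Theta_n<-\delta$ are individually negligible, and storms with $\Theta_n>\delta$ are too rare to occur. Only storms with $\Theta_n$ near zero could produce a non-normal limit, and the first assertion says that they carry no variance. The last assertion gives the constant $1/2$.

## 4. Asymptotic Comparison under the logarithmic model

We now assume that, as the Euclidean norm $\|h\|$ tends to infinity,

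$$\gamma(h)=8\beta\log\|h\|+c_0+o(1),\qquad 0<\beta<d. \tag{15}$$

An example is $\gamma(h)=4\beta\log(1+\|h\|^2)$. By (2), $\chi(h)\sim e^{-c_0/8}\|h\|^{-\beta}(\pi\beta\log\|h\|)^{-1/2}$, which is not summable. A Riemann sum gives

$$\sigma_n^2\sim\frac{e^{-c_0/8}\,n^{2d-\beta}}{\sqrt{\pi\beta\log n}}\int_{[0,1]^d}\int_{[0,1]^d}\|x-x'\|^{-\beta}\,dx\,dx'.$$

With $Z$ standard normal, define

$$B(z)=E\max\left\{\sqrt{z_1},\ \sqrt{z_2}\,\exp\left(\frac{\sqrt{\gamma(k)}}2Z-\frac{\gamma(k)}8\right)\right\}$$

and

$$J_\lambda(t;a,b)=\frac{\Gamma(\lambda+1/2)}{\Gamma(\lambda+1)}\{A(t)\}^{1+\lambda}\left[\frac{B(1-t,t)}{\{A(t)\}^{\lambda+1/2}}-a-b\right].$$

**Theorem 5.** *Assume (15). Jointly for finitely many $(\lambda,t,a,b)$ with $\lambda>-1/2$, and with a single standard normal variable $Z$,*

$$\frac{n^d}{\sigma_n}\left\{\hat A_\lambda(t;a,b)-A(t)\right\}\xrightarrow{L}J_\lambda(t;a,b)\frac{Z}{\sqrt2},\qquad\text{while}\qquad \frac{n^d\tau_n}{\sigma_n}\to|J_\lambda(t;a,b)|. \tag{16}$$

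*In particular, $\{\hat A_\lambda(t;a,b)-A(t)\}/\tau_n\xrightarrow{L}N(0,1/2)$ whenever $J_\lambda(t;a,b)\ne0$. The constant $1/2$ in Theorems 2 and 3 cannot be increased.*

The comparison of the estimators differs from that for independent pairs. Without weights, the asymptotic relative efficiency with respect to the Pickands estimator is

$$\mathrm{ARE}\left[\hat A_\lambda(t;0,0),\hat A_1(t;0,0)\right]=\frac\pi4\left\{\frac{\Gamma(\lambda+1)}{\Gamma(\lambda+1/2)}\right\}^2 .$$

This is strictly increasing in $\lambda$ and equals $1/4$ at $\lambda=0$. For independent pairs, the corresponding efficiency in [21] is largest at $\lambda=1$ and equals $6/\pi^2$ at $\lambda=0$.

The weights act only through their sum. The leading error vanishes if and only if

$$a+b=\frac{B(1-t,t)}{\{A(t)\}^{\lambda+1/2}}. \tag{17}$$

Such weights improve the rate of convergence, but they depend on the unknown $\gamma(k)$. As $\gamma(k)\to0$, the right-hand side of (17) tends to $\{\max(1-t,t)\}^{-\lambda}$. This is the condition found in [21] for exactness under complete dependence.

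## 5. Concluding Remarks

For Brown–Resnick fields on a lattice with known margins, the unweighted Box–Cox estimators satisfy a central limit theorem under the same condition as the law of large numbers. By (14), the interval $\hat A_\lambda(t;0,0)\pm1.96\,\tau_n$ has asymptotic coverage between $0.95$ and $0.995$ for every unbounded variogram. The number $\tau_n$ depends on $\gamma$, and we have not considered its estimation.

We have not treated the rank-based estimators of Genest and Segers [8]. Nor have we treated thresholds that grow with $n$, which are the subject of the conjectures in [17]. The limit law under the weights (17) also remains to be found.

## Appendix

We often omit the index $n$, and write $\gamma_{ij}=\gamma(i-j)$ and $\rho_{ij}=\rho(i-j)$. Three classical results are used.

* **Gross [9].** For a function $f$ of a standard Gaussian vector, with $f$ and $\nabla f$ square integrable, $E[f^2\log(f^2/Ef^2)]\le2E|\nabla f|^2$.
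* **Nelson [15].** For $q\ge2$, the Ornstein–Uhlenbeck operator with parameter $\varrho=(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$. For a centered linear Gaussian variable $N$, it maps $e^{N-EN^2/2}$ to $e^{\varrho N-\varrho^2EN^2/2}$.
* **Mecke's formula** (Last and Penrose [14], Theorem 4.1). For a Poisson process $\eta$ with intensity $\mu$ and $f\ge0$, $E\sum_{y\in\eta}f(y,\eta)=E\int f(y,\eta+\delta_y)\,\mu(dy)$.

### Proof of Lemma 1.

Let $m=\mu\{E_i(z)\cap E_j(z')\}$. The covariance of the two corresponding indicators in (5) is

$$e^{-\ell(z)-\ell(z')}(e^m-1). \tag{18}$$

If $e^m-1$ is replaced by $m$, summation and integration give $\int G_n^2d\mu$. As a function of $(i,z)$ and $(j,z')$, $m$ is a positive semidefinite kernel. By the Schur product theorem, so is $e^m-1-m$. Hence $\int G_n^2d\mu\le\mathrm{Var}(S_n)$.

For $z=z'$, (18) is at most $me^{-\ell(z)}\le me^{-|z|}$. Also $\sum_i1_{E_i(z)}(y)\le2M(y+\log|z|)$. By (3), $\mathrm{Var}\{S_n(\delta_z)\}\le4|z|e^{-|z|}\sigma^2$. Minkowski's inequality gives the upper bound.

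If $\varpi\ge0$ is nonzero, then $G_n\ge c\sum_i1\{y_i\ge C\}$, where the sum is over $I_n$ or over $I_n+k$. For large $n$, $\Lambda_n$ is covered by $2^d$ translates of $I_n$. Stationarity and (3) give the lower bound.

Let $\Lambda'=\{1-n,\dots,2n\}^d$. For $i,i'\in\Lambda_n$ we have $\Lambda_n-i+i'\subset\Lambda'$, so

$$\sum_{j\in\Lambda_n}\rho_{ij}\le n^{-d}\sum_{i'\in\Lambda_n}\sum_{j\in\Lambda'}\rho_{i'j}.$$

The set $\Lambda'$ consists of $3^d$ translates of $\Lambda_n$. Since $\rho$ is positive semidefinite, each contributes at most $P$ to the double sum. The same argument applies to $\chi$, and (8) follows.

Let $\gamma$ be unbounded and fix $x>0$. Since $\sqrt\gamma$ is subadditive, there are arbitrarily many points whose pairwise variogram values exceed $4x$. The translates of $\{h:\gamma(h)\le x\}$ by these points are disjoint, so this set has density zero. Thus $P=o(n^{2d})$ and $K\to\infty$.

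Finally, (2) gives $c\rho/\sqrt{1+\gamma}\le\chi\le\rho$. Pairs with $\gamma_{ij}>2K$ contribute at most $n^{2d}e^{-K/4}=o(P)$ to $P$. This proves (9). $\square$

### Proof of Proposition 4.

*Step 1. Three random sites.* In Steps 1–4 write $H=\sum_{i\in\Lambda_n}\sqrt{V_i}$ and $p_i=\sqrt{V_i}/H$, and evaluate $\zeta_i$ at $y=\log V$. Note that $EH^2=P$.

Define a probability measure $\nu$ as follows. Draw $V$ from $(H^2/P)\cdot\Pr$. Given $V$, draw three sites $i,j,r$ independently with probabilities $(p_i)$. Then $(i,j)$ has probabilities $\rho_{ij}/P$. Given $(i,j)$, the law of $V$ is $(\sqrt{V_iV_j}/\rho_{ij})\cdot\Pr$. Put

$$T_i=\log\frac{H^2}{PV_i},\qquad F=\frac{T_i+T_j}2,\qquad D=T_j-T_i=\log\frac{V_i}{V_j}.$$

Given $(i,j)$, the variable $D$ is $N(0,\gamma_{ij})$. There are $n^{2d}$ pairs of sites, so (7) gives

$$\nu(\gamma_{ij}>K+x)\le e^{-x/8},\qquad x\ge0. \tag{19}$$

In particular, $E_\nu\gamma_{ij}^2=O(K^2)$ and $E_\nu D^2=O(K)$. In this proof, $o_P$ and $O_P$ refer to $\nu$. A stochastic order statement "on an event" refers to the variable multiplied by the indicator of that event.

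*Step 2. Sites drawn from a large storm are nearly equidistant.* Let $\psi$ equal zero on $(-\infty,-2K^{3/4}]$, equal one on $[-K^{3/4},\infty)$, and be linear in between. Write $\psi_i=\psi(T_i)$. We claim that

$$E_\nu\left[\psi_i^2\,|\gamma_{ij}-K|\right]=O(K^{3/4}). \tag{20}$$

Fix $i$, and let $E^{(i)}$ denote expectation under $V_i\cdot\Pr$. Put $Z_i=H/\sqrt{V_i}$, so that $T_i=\log(Z_i^2/P)$. By (P), $Z_i$ is a function of a finite-dimensional standard Gaussian vector, and

$$|\nabla\log Z_i|^2=\frac18\sum_{j,r}p_jp_r(\gamma_{ij}+\gamma_{ir}-\gamma_{jr}).$$

We apply Gross's inequality to $f=\sqrt{Z_i}\,\psi_i$. By (8), $E^{(i)}f^2\le E^{(i)}Z_i\le3^dP/n^d$. Where $\psi_i>0$, we therefore have

$$\log\frac{Z_i}{E^{(i)}f^2}\ge\frac{T_i}2+\log\frac{n^d}{\sqrt P}-C\ge\frac K{16}-K^{3/4}-C.$$

Moreover $\psi_i^2\log\psi_i^2\ge-1$, and

$$2|\nabla f|^2=\tfrac12Z_i\{\psi_i+4\psi'(T_i)\}^2\,|\nabla\log Z_i|^2,\qquad |\psi'|\le K^{-3/4}.$$

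Sum the resulting inequalities over $i$ and divide by $P$. Since $V_iZ_i=H^2p_i$, we obtain

$$K\,E_\nu\psi_i^2\le E_\nu\left[\psi_i^2(\gamma_{ij}+\gamma_{ir}-\gamma_{jr})\right]+O(K^{3/4}).$$

Now $|\psi_i^2-\psi_j^2|\le2K^{-3/4}|D|$. The Cauchy–Schwarz inequality and exchangeability of $i,j,r$ give

$$E_\nu[\psi_i^2\gamma_{jr}]=E_\nu[\psi_j^2\gamma_{jr}]+O(K^{3/4})=E_\nu[\psi_i^2\gamma_{ir}]+O(K^{3/4}).$$

Hence $E_\nu[\psi_i^2(K-\gamma_{ij})]\le CK^{3/4}$. By (19), $E_\nu(\gamma_{ij}-K)_+\le8$, and (20) follows.

*Step 3. Changing $D$ has little effect.* Given $(i,j)$, regress the increments on $D$:

$$\log\frac{V_r}{V_j}=\alpha_rD+R_r,\qquad \alpha_r=\frac{\gamma_{rj}+\gamma_{ij}-\gamma_{ri}}{2\gamma_{ij}},\qquad r\in\mathbb Z^d.$$

We set $\alpha_r=0$ if $\gamma_{ij}=0$. Given $(i,j)$, the residual $R$ is independent of $D$. It has the same law as under $V_j\cdot\Pr$, because the two measures differ by a factor depending only on $D$.

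Keep $(i,j,R)$ fixed, and regard $F,\zeta_i,\zeta_j$ as functions of $D$. The function

$$F(D)=2\log\sum_{r\in\Lambda_n}e^{(\alpha_rD+R_r)/2}-\frac D2-\log P$$

is convex. For $\gamma_{ij}>0$, its derivative is

$$F'(D)=\frac1{2\gamma_{ij}}\sum_rp_r(\gamma_{rj}-\gamma_{ri}).$$

Fix $x>0$. On $\{F(D)>-x\sqrt K\}$ we have $\psi_i=\psi_j=1$, outside an event of probability $o(1)$. By (20), on this event $\gamma_{ij}/K=1+o_P(1)$ and $F'(D)=o_P(1)$.

Let $D'$ be a conditionally independent copy of $D$, or $-D$, or a fixed constant. We claim that on $\{\max(F(D),F(D'))>-x\sqrt K\}$,

$$\frac{\gamma_{ij}}K-1,\qquad \frac{F(D)-F(D')}{\sqrt K},\qquad \zeta_i(D)-\zeta_i(D'),\qquad \zeta_j(D)-\zeta_j(D')\qquad\text{are all } o_P(1). \tag{21}$$

When $D'$ is a constant, we also restrict the event to $\{\gamma_{ij}>K/3\}$.

On $\{F(D)>-x\sqrt K\}$, convexity gives

$$F(D')\ge F(D)+F'(D)(D'-D)=F(D)-o_P(\sqrt K).$$

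In the first two cases $D$ and $D'$ are exchangeable. Applying the same inequality with their roles reversed, and with $x+1$ in place of $x$, proves the first two assertions of (21).

In the third case, $|D|\ge|D'|$ on $\{\gamma_{ij}>K/3\}$ outside an event of probability $o(1)$. Then $F(D')\le\max\{F(D),F(-D)\}$. The second case and the tangent inequality above give the same two assertions.

For the remaining assertions put $h=i-j$. Positive semidefiniteness gives

$$E_\nu\frac{\rho(h\pm k)}{\rho(h)}=\frac1P\sum_{i,j\in\Lambda_n}\rho(i-j\pm k)\le1.$$

Thus both differences $\gamma(h\pm k)-\gamma(h)$ are bounded below in probability. Their sum is $2\,\mathrm{Cov}(W_{h+k}-W_h,W_k-W_0)\le2\gamma(k)$, so both are $O_P(1)$. The slopes of $\zeta_i$ and $\zeta_j$ are $\alpha_{i\pm k}-\alpha_i$ and $\alpha_{j\pm k}-\alpha_j$. They are therefore $O_P(1/K)$ on $\{\gamma_{ij}>K/3\}$. Since $D-D'=O_P(\sqrt K)$, (21) follows.

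*Step 4. The limit of $F/\sqrt K$.* Put

$$\omega_i=\int g_{n,i}(s,\zeta_i)\,e^{-s/2}\,ds.$$

These are nonnegative, uniformly bounded and uniformly Lipschitz functions of $\zeta_i$. Start from a subsequence along which $\pi_n\to\pi$. Pass to a further subsequence along which the image of $\omega_i\omega_j\,d\nu$ under $F/\sqrt K$ converges vaguely on $(-\infty,\infty]$, say to $\Pi$.

Fix $\theta>0$ and put $p=1/2-\theta/(2\sqrt K)$, which is positive for large $n$. Hölder's inequality and $EH^2=P$ give

$$E_\nu e^{\theta F/\sqrt K}=\frac1PE\left[\left(\frac{H^2}P\right)^{1-2p}\Big(\sum_iV_i^p\Big)^2\right]\le\frac1P\Big\|\sum_iV_i^p\Big\|_{1/p}^2 .$$

Let $u^2=p(1-p)$, $u>0$. The operator in Nelson's inequality with $q=1/p$ maps $\exp\{uW_i-u^2\mathrm{Var}(W_i)\}$ to $V_i^p$. Hence

$$\Big\|\sum_iV_i^p\Big\|_{1/p}^2\le\sum_{i,j}e^{-u^2\gamma_{ij}/2}=\sum_{i,j}\rho_{ij}^{\,1-\theta^2/K}\le Pe^{\theta^2/8}.$$

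The last step uses Jensen's inequality and (7). Consequently $\Pi(\{\infty\})=0$ and

$$\int e^{\theta x}\,\Pi(dx)\le Ce^{\theta^2/8}\qquad\text{for all }\theta>0, \tag{22}$$

with $C$ independent of $\theta$.

Use (21) with an independent copy $D'$. It allows us to evaluate $F,\omega_i,\omega_j$ at $D'$, and to replace $D/\sqrt K$ by an independent standard normal variable. So the image of $\omega_i\omega_j\,d\nu$ under $(F,D)/\sqrt K$ converges vaguely on $\mathbb R^2$ to $\Pi\otimes N(0,1)$.

Let $f_v$ denote the $N(0,v)$ density. Fix $\varepsilon>0$, and put $v=(1+2\varepsilon)/4$ and $q_\varepsilon=\Pi*f_{\varepsilon/2}$. Since $T_i=F-D/2$ and $T_j=F+D/2$,

$$E_\nu\left[\omega_if_\varepsilon\!\left(x-\frac{T_i}{\sqrt K}\right)\omega_jf_\varepsilon\!\left(x'-\frac{T_j}{\sqrt K}\right)\right]\to q_\varepsilon\!\left(\frac{x+x'}2\right)f_{4v}(x-x').$$

Given $V$, the sites $i$ and $j$ are independent and identically distributed. The left-hand side is therefore a positive semidefinite kernel in $(x,x')$. The Cauchy–Schwarz inequality for the limit kernel reads

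$$q_\varepsilon\!\left(\frac{x+x'}2\right)^2e^{-(x-x')^2/(4v)}\le q_\varepsilon(x)\,q_\varepsilon(x').$$

Unless $\Pi=0$, this says that the continuous function $\log q_\varepsilon(x)+x^2/(2v)$ is convex.

This function is also nonincreasing. Otherwise it would lie above a line of slope $\delta>0$, and we would have

$$\int e^{\theta x}q_\varepsilon(x)\,dx\ge c\,e^{v(\theta+\delta)^2/2}.$$

By (22) the integral is at most $Ce^{v\theta^2/2}$, which is a contradiction for large $\theta$.

It follows that $q_\varepsilon(x)\le q_\varepsilon(-x)$ for $x>0$. Comparison with the values on $[-2,-1]$ also gives $q_\varepsilon\le e^8\,\Pi(\mathbb R)$ on $[-1,1]$. Letting $\varepsilon\downarrow0$, we obtain

$$\Pi(\{0\})=0,\qquad \Pi((0,\infty))\le\Pi((-\infty,0)).$$

These conclusions are trivial if $\Pi=0$.

*Step 5. Return to $\pi_n$.* By (9), the numbers $w_n=P/(\sigma^2\sqrt{2\pi K})$ are bounded. Pass to a subsequence with $w_n\to w$. It remains to prove that

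$$\pi=w\,\Pi. \tag{23}$$

Let $f$ be continuous on $(-\infty,\infty]$ and zero on $(-\infty,-x]$ for some $x>0$. Expand $L_n^2$ in $\int f\,d\pi_n$ as a sum over pairs of sites.

By (8), (7) and (9), for each $i$ the number of sites $j$ with $\gamma_{ij}\le K/3$ is at most

$$Ce^{K/24}P/n^d\le CK^{1/4}e^{-K/48}\sigma.$$

By (3), (10) and the Cauchy–Schwarz inequality,

$$\int_{\Theta>-x}M(y+C)\,\mu(dy)\le C\sigma e^{x\sqrt K/2}.$$

The product of these two bounds is $o(\sigma^2)$. So the pairs with $\gamma_{ij}\le K/3$ contribute $o(1)$ to $\int f\,d\pi_n$.

For the other pairs we use (P). Under $\mu$, the pair $(y_i,y_j)=(s,s')$ has density

$$\frac{\rho_{ij}}{\sqrt{2\pi\gamma_{ij}}}\exp\left\{-\frac{s+s'}2-\frac{(s-s')^2}{2\gamma_{ij}}\right\}.$$

The residual $R$ is independent of this pair and has the law used in Step 3. Moreover $\sqrt K\,\Theta=F(s-s')+(s+s')/2$. These pairs therefore contribute

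$$w_n\iint E_\nu\left[1\{\gamma_{ij}>K/3\}\sqrt{\frac K{\gamma_{ij}}}\;e^{-(s-s')^2/(2\gamma_{ij})}f(\Theta)\,g_{n,i}(s,\zeta_i)\,g_{n,j}(s',\zeta_j)\right]e^{-(s+s')/2}\,ds\,ds',$$

where $\zeta_i$ and $\zeta_j$ are evaluated at $s-s'$.

The bracket is bounded, and it vanishes unless $s,s'\ge-C$. Apply (21) with the constant $D'=s-s'$, and then dominated convergence. The contribution equals

$$w_nE_\nu\left[\omega_i\omega_jf(F/\sqrt K)\right]+o(1),$$

which tends to $w\int f\,d\Pi$. This proves (23). $\square$

### Proof of Theorem 2.

*Step 1. Two consequences of Proposition 4.* For every real $u$ and every $\varepsilon>0$,

$$\int_{\mathcal B_n^c}M(y+u)^2\,1\{M(y+u)>\varepsilon\sigma\}\,\mu(dy)=o(\sigma^2). \tag{24}$$

Indeed, where the integrand is positive, $e^{-u}\varepsilon^2\sigma^2\le H_n(y)^2\le KP$. By (9), $|\Theta|\le C(\log K)/\sqrt K$ there. The count $M(y+u)$ is dominated by the local sum $\sum_i\min\{1,(y_i+u+1)_+\}$. Since every limit point $\pi$ has no atom at zero, (24) follows.

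Next, for nonnegative admissible $\varpi$,

$$\int_{\mathcal B_n}G_n^2\,d\mu\le\frac12\int G_n^2\,d\mu+o(\sigma^2). \tag{25}$$

By Lemma 1 we may assume that $\varpi$ is finite with bounded support. Then $G_n=\sum_{i\in I_n}g(y_i,y_{i+k})$, where $g$ is bounded, is nondecreasing in each argument, and vanishes when both arguments are below a constant. The function

$$g^\varepsilon(s,s')=\frac1\varepsilon\int_0^\varepsilon g(s+u,s'+u)\,du$$

is Lipschitz along the diagonal direction, and hence Lipschitz by monotonicity. The corresponding sum satisfies $G_n(y)\le G_n^\varepsilon(y)\le G_n(y+\varepsilon)$.

Choose a Lipschitz function $\vartheta:\mathbb R\to[0,1]$ that is zero below $-1$ and one above $1$. Assign the fraction $\vartheta(y_i-y_{i+k})$ of $g^\varepsilon(y_i,y_{i+k})$ to site $i$, and the rest to site $i+k$. This exhibits $G_n^\varepsilon$ as a local sum. Since $\mathcal B_n\subset\{\Theta>0\}$ for large $n$, Proposition 4 and (3) give

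$$\int_{\mathcal B_n}G_n^2\,d\mu\le\frac12\int(G_n^\varepsilon)^2d\mu+o(\sigma^2)\le\frac{e^\varepsilon}2\int G_n^2\,d\mu+o(\sigma^2).$$

Letting $\varepsilon\downarrow0$ proves (25). Together with Lemma 1, this gives (13).

*Step 2. Removing the storms in $\mathcal B_n$.* By Lemma 1, $\varpi\mapsto s_n(\varpi)/\sigma$ and $\varpi\mapsto\|S_n(\varpi)\|_2/\sigma$ are seminorms bounded by $2\|\varpi\|$. It is therefore enough to prove (12) for finite $\varpi$ supported in $\{|z|\le z_0\}$.

Put $\bar E_i=E_i(z_0,z_0)$, $N=\sum_{i\in I_n}1_{\bar E_i}$ and $m_{ij}=\mu(\bar E_i\cap\bar E_j)$. Then $N(y)\le2M(y+\log z_0)$. By (8), $\sum_jm_{ij}\le C\sigma^2/n^d$.

Let $\eta^\circ$ and $\mu^\circ$ be the restrictions of $\eta$ and $\mu$ to $\mathcal B_n^c$. Put $\ell_i(z)=\mu^\circ\{E_i(z)\}$ and $Y_i(z)=\eta^\circ\{E_i(z)\}$, and define

$$S^\circ=\sum_{i\in I_n}\int\left[1\{Y_i(z)=0\}-e^{-\ell_i(z)}\right]\varpi(dz).$$

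With probability at least $1-1/K$ there is no storm in $\mathcal B_n$. In that case $S_n$ and $S^\circ$ differ only in their centering, and

$$|S_n-S^\circ|\le C\int_{\mathcal B_n}N\,d\mu\le C\sigma/\sqrt K.$$

Formula (18) also holds for $\mu^\circ$. Passing from $\mu$ to $\mu^\circ$ changes each of $\ell(z)$, $\ell(z')$ and $m$ by at most $1/K$. The covariance therefore decreases by

$$e^{-\ell(z)-\ell(z')}\mu\{E_i(z)\cap E_j(z')\cap\mathcal B_n\}+O(m_{ij}/K).$$

Hence $\mathrm{Var}(S^\circ)=s_n^2+o(\sigma^2)$.

*Step 3. Normal approximation.* For $l\ge0$ and integers $m\ge0$, put $q_l(m)=\int_0^1x^me^{-lx}dx\in[0,1]$. Integration by parts gives

$$1\{m=0\}-e^{-l}=l\,q_l(m)-m\,q_l(m-1),$$

where the last term is zero for $m=0$. Define

$$Q(y)=\sum_i\int1_{E_i(z)}(y)\,q_{\ell_i(z)}\{Y_i(z)\}\,\varpi(dz),\qquad \Delta(y)=\sum_i\int1_{E_i(z)}(y)\,1\{Y_i(z)=0\}\,\varpi(dz).$$

Both are bounded in absolute value by $CN(y)$. Adding the point $y$ changes $S^\circ$ to $S^\circ-\Delta(y)$. By Mecke's formula, every bounded functional $\Psi$ satisfies

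$$E[S^\circ\Psi(\eta^\circ)]=E\int Q(y)\{\Psi(\eta^\circ)-\Psi(\eta^\circ+\delta_y)\}\,\mu^\circ(dy). \tag{26}$$

Let $\Xi=\int Q\Delta\,d\mu^\circ$. Taking $\Psi=S^\circ$, which is bounded for fixed $n$, shows that $E\Xi=\mathrm{Var}(S^\circ)$.

Expand $\Xi=\sum_{i,j}\Xi_{ij}$. Here $|\Xi_{ij}|\le Cm_{ij}$, and $\Xi_{ij}$ depends only on the points in $\bar E_i\cup\bar E_j$. If two variables bounded by one depend on the points in sets $E$ and $E'$, their covariance is $O\{\mu(E\cap E')\}$. This is because deleting the points in $E\cap E'$ makes them independent. By symmetry and (9),

$$\mathrm{Var}(\Xi)\le C\sum_{i,j,i',j'}m_{ij}\,m_{i'j'}\,m_{ii'}\le Cn^d\left(\frac{\sigma^2}{n^d}\right)^3=o(\sigma^4).$$

Let $\phi_n(\theta)=Ee^{\mathrm i\theta S^\circ/\sigma}$, and take $\Psi=e^{\mathrm i\theta S^\circ/\sigma}$ in (26). Uniformly for bounded $\theta$,

$$\phi_n'(\theta)=-\frac\theta{\sigma^2}E\left[\Xi\,e^{\mathrm i\theta S^\circ/\sigma}\right]+O\left(\int\frac{N^2}{\sigma^2}\min\left(1,\frac N\sigma\right)d\mu^\circ\right).$$

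The remainder tends to zero by (24). Therefore

$$\phi_n'(\theta)=-\theta\,\frac{s_n^2}{\sigma^2}\,\phi_n(\theta)+o(1).$$

Since $s_n/\sigma$ is bounded and $\phi_n(0)=1$, integration gives (12).

If $\varpi\ge0$ is nonzero, then $s_n\asymp\sigma$ by (13) and Lemma 1. Applying (12) along subsequences on which $s_n/\sigma$ converges gives $S_n/s_n\xrightarrow{L}N(0,1)$. $\square$

### Proof of Theorem 3.

Assume (i). By (6) and Lemma 1, $U_n-EU_n=O_P(\sigma/n^d)=o_P(1)$. The derivative of $x\mapsto\varphi_\lambda(1/x)$ is $-x^{-1-\lambda}$, so

$$\hat A_\lambda(t;a,b)-A(t)=-\{A(t)\}^{1+\lambda}(U_n-EU_n)+o_P(\sigma/n^d). \tag{27}$$

For $a=b=0$ the measure in (6) is nonnegative. Lemma 1 gives $\tau_n\asymp\sigma/n^d$, and Theorem 2 gives (14) with $\kappa_n=\max\{1/2,\ s_n^2/\mathrm{Var}(S_n)\}$. Thus (i) implies (iii). The joint statement follows from (12), linearity in $\varpi$ and the Cramér–Wold device.

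Clearly (iii) implies (ii).

If $\gamma$ is bounded, then $\chi\ge c$ by (2). Lemma 1 gives $\mathrm{Var}(U_n)\ge c$ when $a=b=0$. By the mean ergodic theorem, $U_n$ converges in $L^2$, and its limit has positive variance. So (ii) fails. $\square$

### Proof of Theorem 5.

*Step 1. The functions $G_n$ are asymptotically proportional.* We show that, as $\|h\|\to\infty$,

$$\frac{\mu\{E_0(z)\cap E_h(z')\}}{\chi(h)}\to B(z)B(z'). \tag{28}$$

Put $\zeta=\log(V_k/V_0)$, $\zeta'=\log(V_{h+k}/V_h)$ and $D=\log(V_h/V_0)$. Let $m=\max(z_1,z_2e^\zeta)$ and $m'=\max(z_1',z_2'e^{\zeta'})$. The numerator in (28) is

$$E\min(V_0m,V_hm')=\rho(h)\,\tilde E\left[\sqrt{mm'}\;e^{-|D+\log(m'/m)|/2}\right],$$

where $\tilde E$ refers to $\{\sqrt{V_0V_h}/\rho(h)\}\cdot\Pr$.

Under this measure $(\zeta,\zeta',D)$ is Gaussian with unchanged covariances. The mean of $D$ is zero, and those of $\zeta$ and $\zeta'$ are $-\{\gamma(k)+\gamma(h\mp k)-\gamma(h)\}/4$. By (15), $(\zeta,\zeta')$ converges in law to two independent $N(-\gamma(k)/4,\gamma(k))$ variables, and their covariances with $D$ stay bounded. Here $\gamma(k)>0$, since otherwise $\gamma$ would vanish at all multiples of $k$.

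Given $(\zeta,\zeta')$, the variable $D$ thus has variance $\gamma(h)-O(1)$ and mean $O(1+|\zeta|+|\zeta'|)$. The conditional expectation of the exponential factor, multiplied by $\sqrt{2\pi\gamma(h)}$, is bounded and tends to $\int e^{-|x|/2}dx=4$, locally uniformly in $(\zeta,\zeta')$. The variables $\sqrt{mm'}$ are bounded in $L^2$, and $\chi(h)\sim4\rho(h)/\sqrt{2\pi\gamma(h)}$. This proves (28).

The sums of $\chi(i-j)$ over $I_n\times I_n$ and over $I_n\times\Lambda_n$ are both asymptotic to $\sigma^2$. Pairs at bounded distance contribute $o(\sigma^2)$. Expanding the square and using (28) with $B(1,0)=1$, we get

$$\Big\|\sum_{i\in I_n}1_{E_i(z)}-B(z)M\Big\|_{L^2(\mu)}=o(\sigma).$$

The left-hand side is at most $C|z|^{1/2}\sigma$. Minkowski's inequality and dominated convergence give

$$\|G_n-J(\varpi)M\|_{L^2(\mu)}=o(\sigma),\qquad J(\varpi)=\int e^{-\ell(z)}B(z)\,\varpi(dz). \tag{29}$$

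For finite $\varpi$ with bounded support, (18) and (28) give

$$0\le\mathrm{Var}(S_n)-\int G_n^2\,d\mu\le C\sum_{i,j}\chi(i-j)^2=o(\sigma^2).$$

By Lemma 1 and approximation, $\mathrm{Var}(S_n)/\sigma^2\to J(\varpi)^2$ for every admissible $\varpi$.

*Step 2. Half of the variance is lost.* We claim that

$$\sigma^{-2}\int_{\mathcal B_n}M^2\,d\mu\to\frac12. \tag{30}$$

The upper bound follows from (25) and (29). For the lower bound we use the notation of the proof of Proposition 4.

Replace $W_i$ by $W_i-n^{-d}\sum_{r\in\Lambda_n}W_r$. This changes neither $\mu$ nor the $\nu$-law of $F$. By (15), the average of $\gamma_{ir}$ over $r\in\Lambda_n$ is $8\beta\log n+O(1)$, uniformly in $i\in\Lambda_n$. Also $K=8\beta\log n+O(1)$. The new covariances are therefore

$$C_{ij}=(K-\gamma_{ij})/2+O(1).$$

Since $\beta<d$, $\|i-j\|/n$ is bounded away from zero in $\nu$-probability. So $\gamma_{ij}=K+O_P(1)$ and $C_{ij}=O_P(1)$.

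Now

$$F=\log(H^2/P)-\tfrac12\log(V_iV_j).$$

By the definition of $\nu$, $\nu(H^2/P<\varepsilon)\le\varepsilon$. Given $(i,j)$, the variable $\frac12\log(V_iV_j)$ is normal with mean $C_{ij}/2$ and variance $\gamma_{ij}/4+C_{ij}$. Hence, for $x>0$,

$$\liminf_{n\to\infty}\nu(F\ge x\sqrt K)\ge1-\Phi(2x).$$

Take $L_n=\sum_{i\in\Lambda_n}\min\{1,(y_i)_+\}$. Its weights $\omega_i$ all equal $\omega=2\int_0^1e^{-u/2}du$. Thus every limit $\Pi$ satisfies $\Pi((0,\infty))\ge\omega^2/2$. The Riemann sums for $P$ and $\sigma^2$ give $w_n\to1/4$. By (23),

$$\liminf_{n\to\infty}\sigma^{-2}\int_{\mathcal B_n}L_n^2\,d\mu\ge\frac{\omega^2}8.$$

Since $L_n(y)=\int_0^1M(y-u)\,du$, the argument of Step 1 gives $\|L_n-(\omega/2)M\|_{L^2(\mu)}=o(\sigma)$. This proves (30).

*Step 3. The estimators.* By Step 1 and (30), $s_n^2(\varpi)/\sigma^2\to J(\varpi)^2/2$. Since $J$ is linear, (12) shows that the variables $S_n(\varpi)/\sigma$ converge jointly to $J(\varpi)Z/\sqrt2$. The function $B$ is homogeneous of degree $1/2$, so

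$$J(\varpi_{\lambda,t})=B(1-t,t)\int_0^\infty x^{\lambda-1/2}e^{-xA(t)}\,dx=\frac{\Gamma(\lambda+1/2)\,B(1-t,t)}{\{A(t)\}^{\lambda+1/2}}.$$

Finally $B(1,0)=B(0,1)=1$. Equations (6) and (27) give (16), after $Z$ is replaced by $-Z$. $\square$

## Abstract

We consider estimation of the Pickands dependence function at a fixed lag from one realization of a Brown–Resnick field on $\mathbb Z^d$ with known margins. Every unweighted Box–Cox estimator with exponent above $-1/2$, including the Pickands estimator, is asymptotically normal if and only if it is consistent. This holds if and only if the variogram is unbounded, that is, the field is ergodic. No mixing or growth condition is needed. The variance in the limit law is between one half of the delta-method variance and all of it, and both bounds are attained. Weighted estimators, including the CFG estimator, have only normal limits at the same rate, possibly degenerate. For variograms $8\beta\log\|h\|+c_0+o(1)$ with $0<\beta<d$, we find the joint limit explicitly, and exactly half of the variance is lost whenever that limit is nondegenerate.

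**Keywords**

Brown–Resnick field, central limit theorem, hypercontractivity, long memory, Pickands dependence function
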